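\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Square-Root Law for Decentralized Online Queuing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online queuing system, $N$ queues send packets to $N$ servers of different speeds, and a server handles one packet per round. Sentenac, Boursier and Perchet proved that decentralized queues can be stable whenever centralized ones can. We show that they cannot be nearly as short. If service rates exceed arrival rates by $\Delta$ on average, every decentralized policy keeps $\Omega(\Delta^{-1/2})$ packets per queue in the long run, however large $N$ is. This holds even with known rates, shared randomness and unlimited messages between colliding queues. On a natural class of large systems, a central scheduler keeps only $\Theta(\log(1/\Delta))$ packets per queue, while the static schedule learned by the algorithm of Sentenac et al.\ keeps $\Omega(1/\Delta)$. We give a decentralized learning algorithm that matches the lower bound on this class up to one logarithmic factor. Our technique also yields feasible instances on which no decentralized first-in-first-out policy is both stable and no-regret.
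\end{abstract}

\section{Introduction}

Agents sharing resources can be inefficient because they are selfish, because they do not know their environment, or because they do not see each other's state. Cooperation removes the first obstacle, and learning eventually removes the second. The third may be permanent, since the state keeps changing.

Online queuing systems \cite{GT20} display all three. Queues receive packets at random and send them to heterogeneous servers, and each server attempts to clear only the oldest packet it receives. Gaitonde and Tardos showed that no-regret queues are stable when the ratio of service rates to arrival rates exceeds $2$ \cite{GT20}, and that Nash equilibria of patient queues are stable above $\frac{e}{e-1}$ \cite{GT21}. Sentenac, Boursier and Perchet \cite{SBP21} reached the centralized threshold $1$ with a cooperative learning algorithm, \textsc{ADeQuA}. As far as stability is concerned, decentralization is therefore free.

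They also note that \textsc{ADeQuA} eventually holds as many packets as a centralized strategy. That strategy is \emph{static}: it assigns servers without looking at the queues. If $\Delta$ denotes the spare capacity per queue, it keeps at least of order $1/\Delta$ packets in an average queue. A scheduler that gives fast servers to long queues does far better in a large system, because independent fluctuations cancel. We determine how much of this gain is available to decentralized queues.

\begin{theorem}[Proposition~\ref{prop:bench} and Theorems~\ref{thm:lower} and~\ref{thm:upper}, informal]
Consider a system with $N\geq 1/\Delta$ queues, in which service can be shifted between any two of them. The optimal long-run number of packets per queue is $\Theta(\log(1/\Delta))$ for centralized policies. For decentralized policies, it lies between $\Omega(\Delta^{-1/2})$ and $O(\Delta^{-1/2}\log(1/\Delta))$, whether the rates are known or learned.
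\end{theorem}

The long-run backlog of \textsc{ADeQuA} can thus be reduced to about its square root, and no further. For $\Delta=1/N$, the best decentralized policy is worse than the best centralized one by a factor $\Omega(\sqrt N/\log N)$. To our knowledge, no unbounded ratio was known in this model.

Here is the reason for the square root. Queues hear from each other only through collisions, and each collision leaves a server unused. A queue can therefore afford one collision every $1/\Delta$ rounds or so, and its length fluctuates by $\Delta^{-1/2}$ in the meantime. This is not a proof, because a large system can afford many collisions in every round. A few well-informed queues might fill the gaps left by all the others, and the absence of a collision is itself informative. Our main lemma rules out every such scheme, with a constant independent of $N$.

Section~\ref{sec:model} presents the model and the benchmarks. Section~\ref{sec:lower} gives the lower bound and its consequence for no-regret queues. Section~\ref{sec:algo} describes the matching algorithm. Complete proofs are in the appendices.

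\subsection{Additional related work}

Freund, Lykouris and Weng \cite{FLW22} obtained polynomial queue length guarantees without identifiers or shared randomness, for asymmetric rates and servers that select by bids. Their lower bound in \cite{FLW23} concerns the transient cost of not knowing the rates. Ours concerns the long run and persists when the rates are known. The analysis of selfish queues has been extended to networks \cite{FHL22} and to servers with buffers \cite{PT26}.

The centralized gain is the \emph{resource pooling} effect of heavy-traffic theory \cite{Sto04,ES12}. Its communication needs have been studied for load balancing. Mendelson and Kuang \cite{MK22} track queue lengths within an error $x$ using messages at frequency $O(1/x^2)$, which is the scaling behind our upper bound. Gamarnik, Tsitsiklis and Zubeldia \cite{GTZ18} prove delay lower bounds for dispatchers with limited memory and messages. These works have a central dispatcher and explicit messages, whereas here the limit on communication has to be derived from stability. A square-root law with a similar diffusive origin governs the trade-off between energy and delay \cite{BG02}.

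Our algorithm borrows several known tools. Signalling by collisions comes from multiplayer bandits \cite{BP19}, where codes are used when collisions are not observed \cite{SXSY20}. Averaging along a hypercube is the dimension exchange method \cite{Cyb89}. The estimator of the other queues' arrival rates is that of \cite{SBP21}.

\section{Queuing Model}\label{sec:model}

We use the model of \cite{SBP21} with $N$ queues, initially empty, and $N$ servers. A round $t=1,2,\ldots$ has two steps.
\begin{itemize}
\item Queue $i$ receives $A_t^i\sim\mathrm{Bernoulli}(\lambda_i)$ packets, stamped with the time $t$. It then sends one of its packets to a server, or stays idle.
\item Each server $j$ selects the oldest packet it received, with uniform tie-breaking, and clears it with probability $\mu_j$. Uncleared packets stay in their queues.
\end{itemize}
We realize the second step with independent uniform variables $U_t^i$ on $[0,1]$: a packet of queue $i$ selected by server $j$ is cleared if and only if $U_t^i\leq\mu_j$.

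A policy is \textbf{decentralized} if each queue decides from its own arrivals and its own successes and failures. It may also use the time, its identifier, and private or shared randomness. A \textbf{centralized} policy sees the history of all queues. Let $Q_t^i$ be the length of queue $i$ after round $t$. The system is \textbf{stable} if $Q_t^i/t\to0$ almost surely for all $i$. We study the \textbf{backlog}
\[
\bar Q_T=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\E[Q_t^i].
\]
Throughout, we write
\[
\Delta=\frac1N\Big(\sum_j\mu_j-\sum_i\lambda_i\Big),\qquad \mu_{\min}=\min_j\mu_j,\qquad v=\min_i\lambda_i(1-\lambda_i),
\]
and assume that these three numbers are positive. Our main lower bound needs nothing else. The upper bounds need some freedom to move service between queues.

\begin{definition}
Let $a=1/m$ for an integer $m\geq2$. An instance with $N\geq2$ is \textbf{$a$-pooled} if
\begin{itemize}
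\item $\lambda_i\in[a,1-a]$ and $\mu_j\geq a$ for all $i,j$;
\item the average of $|\mu_j-\mu_k|$ over pairs $j\neq k$ is at least $a$;
\item $\lambda+\Delta\one=P\mu$ for a doubly stochastic matrix $P$ with all entries at least $a/N$.
\end{itemize}
\end{definition}

For example, take half of the servers with rate $3/4$, half with rate $1/4$, and $\lambda_i=1/2-\Delta$ with $\Delta\leq1/4$. This instance is $\frac14$-pooled. On pooled instances, $\Delta$ equals the margin defined in \cite{SBP21}. Constants hidden in bounds for these instances depend only on $a$.

A \textbf{static schedule} assigns the queues to the servers by i.i.d.\ random permutations. The following benchmarks use standard arguments, and the second is essentially the resource pooling bound of \cite{ES12}.

\begin{proposition}\label{prop:bench}
The quantity $\liminf_T\bar Q_T$ is at least
\begin{enumerate}
\item[(a)] $v/\Delta-1$ for every static schedule;
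\item[(b)] $v/(2N\Delta)-1/2$ for every centralized policy;
\item[(c)] $\Omega(\log(1/\Delta))$ for every centralized policy, on $a$-pooled instances with $\Delta$ small enough.
\end{enumerate}
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Policies & Lower bound & Upper bound\\
\midrule
Static (limit of \textsc{ADeQuA}) & $1/\Delta$ & $1/\Delta$\\[2pt]
Decentralized & $\frac1{\sqrt\Delta}+\frac1{N\Delta}$ & $\big(\frac1{\sqrt\Delta}+\frac1{N\Delta}\big)\log\frac1\Delta$\\[4pt]
Centralized & $\log\frac1\Delta+\frac1{N\Delta}$ & $\big(1+\frac1{N\Delta}\big)\log\frac1\Delta$\\
\bottomrule
\end{tabular}
\caption{Order of the optimal long-run backlog on pooled instances with small $\Delta$.}
\end{table}

\section{The limits of decentralized policies}\label{sec:lower}

In this section, policies may depend arbitrarily on $\lambda$ and $\mu$.

\begin{theorem}\label{thm:lower}
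For every instance and every decentralized policy,
\[
\liminf_{T\to\infty}\bar Q_T\geq\frac1{20}\sqrt{\frac{\mu_{\min}\,v}{\Delta}}-1.
\]
This remains true if queues sending to the same server exchange their entire histories. It also holds for any rule by which a server selects one of the current round's packets from those packets alone, including bids.
\end{theorem}

A \emph{slot} is a pair (server, round), and it is \emph{vacant} if no packet is sent to it. A stable system has only a fraction $O(\Delta/\mu_{\min})$ of vacant slots. The key fact is that queues cannot react to their own state without creating vacancies.

\begin{lemma}[Rigidity]\label{lem:rigid}
Fix a decentralized policy and a window of $w$ consecutive rounds, and let $V$ be the number of vacant slots in the window. Let $\mathcal F$ be generated by the history before the window, all the shared randomness and all the tie-breaking variables. There are $\mathcal F$-measurable sequences of servers $x^1,\ldots,x^N\in[N]^w$ such that the events
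\[
G_i=\{\text{for every $u\leq w$, queue $i$ is the only sender to $x^i(u)$ in round $u$ of the window}\}
\]
satisfy
\[
\sum_{i=1}^N\Pb(G_i^c\mid\mathcal F)\leq10\,\E[V\mid\mathcal F].
\]
The same holds if all future arrivals are added to $\mathcal F$.
\end{lemma}

\begin{proof}[Sketch of proof]
Resample the private randomness of one queue, as in the cut-and-paste arguments of communication complexity. If it collides in neither run, the others behave identically in both. Any new slot that it uses in the second run was then vacant in the first. Many queues could point to the same vacancy, but a truncation shows that each slot is charged at most twice in expectation. Appendix~\ref{app:rigid} gives the details.
\end{proof}

Over a window of length about $\mu_{\min}/\Delta$, most queues thus follow a sequence of servers fixed in advance. They must absorb the fluctuations of their own arrivals, which gives Theorem~\ref{thm:lower}.

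\begin{remark}
Suppose that the queues may also send $bN$ point-to-point messages per round on average. Counting senders and recipients as colliding queues, the same proof gives a backlog $\Omega\big(\sqrt{v/(b+\Delta/\mu_{\min})}\big)-1$. On pooled instances, a logarithmic backlog therefore requires $\Omega(1/\log^2(1/\Delta))$ messages per queue and per round.
\end{remark}

Rigidity also strengthens the case for cooperation made in \cite{SBP21}. The instability results stated there and in \cite{GT20} exhibit particular no-regret dynamics. The next one covers all decentralized dynamics, although only for ratios of rates close to $1$. As in \cite{GT20}, queues are here \emph{first-in-first-out}: they only send their oldest packet. The external regret $R_i(T)$ compares the number of packets cleared by queue $i$ with the best fixed server, each round being replayed with everything else unchanged.

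\begin{proposition}\label{prop:regret}
Let $N=2$, $0<3\mu_2<\mu_1<1$ and $\lambda_1=\lambda_2=\frac{\mu_1+\mu_2}2-\Delta$, with $\Delta>0$ small enough. Whether ties are broken uniformly or by identifier, every stable decentralized first-in-first-out policy satisfies
\[
\liminf_{T\to\infty}\frac{\E[R_1(T)+R_2(T)]}{T}\geq\frac{\mu_1-3\mu_2}4.
\]
With ties broken by identifier, some centralized first-in-first-out policy is stable and no-regret.
\end{proposition}

\section{A matching algorithm}\label{sec:algo}

Our algorithm, \textsc{Exchange}, lets pairs of queues occasionally compare their recent luck and even it out by swapping servers. Like \textsc{ADeQuA}, it uses identifiers, a common clock, shared randomness, idling and the choice of which packet to send. It also knows $N$ and $a$.

Assume for now that the queues share a \textbf{plan} $(\hat\lambda,\hat\mu,\eps)$. This consists of $\hat\lambda,\hat\mu\in[0,1]^N$ and a number $\eps$ below a small constant $\eps_0(a)$, such that
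\begin{gather}
\|(\hat\lambda-\lambda,\hat\mu-\mu)\|_\infty\leq\eps/20,\label{eq:acc}\\
\hat P\hat\mu\geq\hat\lambda+\eps\one\quad\text{for some doubly stochastic $\hat P$ with entries at least $a/N$.}\label{eq:feas}
\end{gather}
With known rates, $(\lambda,\mu,\min(\Delta,\eps_0))$ is a plan. Set $\Lambda=\ln(1/\eps)$ and $L=\lceil400\Lambda/a^2\rceil$. Let $w$ be the smallest multiple of $m$ such that
\begin{equation}\label{eq:w}
w\geq 20L/\eps+2\cdot10^5\Lambda/a^4.
\end{equation}
An \emph{epoch} consists of $2L$ talking rounds followed by $w$ working rounds. A \emph{phase} consists of $\lceil\eps^{-2}\rceil$ epochs. Its length $H$ is at most $\eps^{-4}$ when $\eps_0$ is small.

\paragraph{Groups.} Form as many groups as possible whose size is the largest power of two not exceeding $1/\eps$. Split the remaining queues according to the binary expansion of their number. This gives at most $2N\eps+\log_2(1/\eps)$ groups. A group of size $2^d$ is identified with $\{0,1\}^d$. In the $k$-th epoch of a phase, the \emph{partner} of a queue is obtained by flipping coordinate $k\bmod d$. A singleton has no partner and idles in talking rounds.

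\paragraph{Talking.} Queue $i$ keeps a \emph{score} $Z^i$, which is reset to $0$ at the start of each phase. Partners tell each other $\lfloor Z^i\rfloor$ and $\lfloor Z^j\rfloor$ using the code of Section~\ref{sec:code}. In the first epoch of a phase the scores are known, and the queues idle instead.

\paragraph{Working.} In a working round $t$, each queue $i$ proceeds as follows.
\begin{enumerate}
\item It draws the shared permutation $\sigma_t$ of Section~\ref{sec:base}. By default, its server is $\pi_t(i)=\sigma_t(i)$. Write $r_t^i=\E[\hat\mu_{\sigma_t(i)}]$.
\item Every $m$-th working round is \emph{free}. Let $h$ be half the difference between the two announced scores, in absolute value. In a free round, the partners swap servers if this gives a larger $\hat\mu$ to the one with the larger announced score. They stop for the rest of the epoch once these gains in $\hat\mu$ add up to at least $h$.
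\item If it holds more than $L$ packets, it sends one to $\pi_t(i)$, and sets $S_t^i=1$ on success and $S_t^i=0$ on failure. Otherwise it idles and sets $S_t^i=\hat\mu_{\pi_t(i)}$.
\item It adds $(A_t^i-\hat\lambda_i)-(S_t^i-r_t^i)$ to $Z^i$.
\end{enumerate}
In the centralized version, the scheduler reads the scores directly. We then take $L=0$, also in \eqref{eq:w}.

\subsection{Choice of a base schedule}\label{sec:base}

In free rounds, $\sigma_t$ is uniform. For the other rounds, write $\hat P=(1-a)P'+\frac aN\one\one^\top$, where $P'$ is doubly stochastic. An arbitrary Birkhoff--von Neumann decomposition of $P'$ could give slow servers to a whole group at once, and averaging within the group would not remove this noise. We use the following distribution instead. Its analysis is an elementary case of the negative dependence of exclusion processes \cite{BBL09}.

\begin{lemma}\label{lem:base}
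Let $r=P'\hat\mu$. There is a random permutation $\sigma$ with $\E[\hat\mu_{\sigma(i)}]=r_i$ for all $i$, such that for all $\mathcal S\subseteq[N]$ and $\theta\in\mathbb R$,
\[
\E\exp\Big(\theta\sum_{i\in\mathcal S}(\hat\mu_{\sigma(i)}-r_i)\Big)\leq e^{\theta^2|\mathcal S|/8}.
\]
\end{lemma}

A uniform permutation satisfies the same bound around its own mean, by Hoeffding's comparison of sampling with and without replacement \cite{Hoe63}. The $\sigma_t$ are independent. By \eqref{eq:feas}, the average of $r_t^i$ over any $m$ consecutive working rounds is at least $\hat\lambda_i+\eps$.

\subsection{Choice of a code}\label{sec:code}

Scores lie in $[-2H,2H]$, so there are at most $\eps^{-5}$ messages. Each message $z$ has a codeword $c_z\subseteq[L]$. A pair talks on the server indexed by its smaller identifier, and each partner speaks for $L$ rounds.

The speaker sends its oldest packet in the rounds of $c_z$ and idles otherwise. The listener sends the packet that has just arrived, if there is one. It decodes the first message whose codeword contains none of its successful rounds, or $0$ if there is no such message.

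\begin{lemma}\label{lem:code}
The codewords can be chosen so that, whenever the speaker starts its turn with at least $L$ packets, decoding fails with conditional probability at most $\eps^{45}$.
\end{lemma}

\subsection{Learning a plan}\label{sec:learn}

When the rates are unknown, the rounds $t$ that are perfect squares are used for exploration. They cycle through the following tests, during which all other queues idle.
\begin{itemize}
\item For each queue $i$ and server $j$, queue $i$ sends its new packet, if any, to server $j$.
\item For each pair of queues $i\neq j$, both send their new packet, if any, to server $1$.
\end{itemize}
Given that it has a new packet, queue $i$ succeeds with probability $\mu_j$ in the first test and $\mu_1(1-\lambda_j/2)$ in the second. It observes its own arrivals, so it can estimate all rates by empirical frequencies.

The queues share one uniform offset $\zeta\in[0,1]$. For each $\eps=2^{-k}\leq\eps_0$, a queue rounds its estimates down to the grid $\frac\eps{20}(\zeta+\mathbb Z)$ and truncates them to $[0,1]$. After an exploration round $t$, it adopts the rounded estimates with the smallest $k\leq t$ that satisfy \eqref{eq:feas}. It runs \textsc{Exchange} on them, with phases aligned on the multiples of $H$. It idles if there is no such $k$, and also between a change of plan and the next phase.

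\subsection{Backlog guarantees}

Each epoch adds noise of order $\sqrt w$ to a score. After $\ell$ further epochs this noise has been averaged over $2^\ell$ queues, so the deviations form a geometric series.

\begin{lemma}\label{lem:balance}
Let $\rho=6\sqrt{w\Lambda}$. Fix a group, and a phase without exploration in which all queues use the same plan. Conditionally on the past, the following holds with probability at least $1-\eps^{10}$. All messages in the group are decoded correctly, and every score stays within $25\rho$ of the mean score of the group throughout the phase.
\end{lemma}

\begin{theorem}\label{thm:upper}
On every $a$-pooled instance, \textsc{Exchange} with known rates satisfies
\[
\limsup_{T\to\infty}\bar Q_T=O\left(\Big(\frac1{\sqrt\Delta}+\frac1{N\Delta}\Big)\log\frac1\Delta\right).
\]
With unknown rates, the same bound holds conditionally on $\zeta$, for almost every $\zeta$. The centralized version satisfies $\limsup_T\bar Q_T=O\big((1+\frac1{N\Delta})\log\frac1\Delta\big)$.
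\end{theorem}

\section{Conclusion}

Decentralized queues have the same stability region as centralized ones, but in large pooled systems their backlog is polynomial rather than logarithmic in $1/\Delta$. The exponent is $1/2$, with or without knowledge of the rates. A logarithmic factor remains between our bounds, and we have not optimized the transient phase of our algorithm. The lower bound uses $\mu_{\min}>0$: when queues outnumber useful servers, some collisions are free, and the optimal backlog is left open. So is the smallest ratio of rates at which some decentralized no-regret policy is always stable.

\begin{thebibliography}{99}\small
\bibitem{BG02} R. Berry and R. Gallager. Communication over fading channels with delay constraints. \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{BBL09} J. Borcea, P. Br\"and\'en and T. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 2009.
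\bibitem{BP19} E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. \emph{NeurIPS}, 2019.
\bibitem{Cyb89} G. Cybenko. Dynamic load balancing for distributed memory multiprocessors. \emph{J. Parallel Distrib. Comput.}, 1989.
\bibitem{ES12} A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 2012.
\bibitem{FLW22} D. Freund, T. Lykouris and W. Weng. Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems. arXiv:2206.03324, 2022.
\bibitem{FLW23} D. Freund, T. Lykouris and W. Weng. Quantifying the cost of learning in queueing systems. \emph{NeurIPS}, 2023.
\bibitem{FHL22} H. Fu, Q. Hu and J. Lin. Stability of decentralized queueing networks beyond complete bipartite cases. arXiv:2210.07632, 2022.
\bibitem{GT20} J. Gaitonde and \'E. Tardos. Stability and learning in strategic queuing systems. \emph{EC}, 2020.
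\bibitem{GT21} J. Gaitonde and \'E. Tardos. Virtues of patience in strategic queuing systems. \emph{EC}, 2021.
\bibitem{GTZ18} D. Gamarnik, J. Tsitsiklis and M. Zubeldia. A lower bound on the queueing delay in resource constrained load balancing. arXiv:1807.02882, 2018.
\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{MO79} A. Marshall and I. Olkin. \emph{Inequalities: Theory of Majorization and Its Applications}. Academic Press, 1979.
\bibitem{MK22} G. Mendelson and X. Kuang. Load balancing using sparse communication. arXiv:2206.02410, 2022.
\bibitem{PT26} C. Palma Foster and \'E. Tardos. Learning in strategic queuing with geometric recharge: from bandits to systems. arXiv:2610.19179, 2026.
\bibitem{SBP21} F. Sentenac, E. Boursier and V. Perchet. Decentralized learning in online queuing systems. \emph{NeurIPS}, 2021. arXiv:2106.04228.
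\bibitem{SXSY20} C. Shi, W. Xiong, C. Shen and J. Yang. Decentralized multi-player multi-armed bandits with no collision information. \emph{AISTATS}, 2020.
\bibitem{Sto04} A. Stolyar. MaxWeight scheduling in a generalized switch: state space collapse and workload minimization in heavy traffic. \emph{Ann. Appl. Probab.}, 2004.
\end{thebibliography}

\appendix

\section{Proofs of Sections~\ref{sec:model} and~\ref{sec:lower}}

We start with three elementary facts. Call a queue \emph{disturbed} in a window if, in some round of it, the queue idles or shares its server with another queue.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(i)] In any window, the number of disturbed queues is at most twice the number of vacant slots.
\item[(ii)] Under any policy, if $\sum_i\E Q_T^i\leq N\Delta T$, then the expected number of vacant slots up to round $T$ is at most $2N\Delta T/\mu_{\min}$. Otherwise, $\bar Q_T\geq\Delta^2T/2$.
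\item[(iii)] A sum of independent Bernoulli variables with total variance $s^2>0$ takes each value with probability at most $\sqrt{\pi/8}/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that in some round $n_0$ queues idle and $n_j$ queues send to server $j$. The number of vacancies is $n_0+\sum_j(n_j-1)_+$. This is at least half of $n_0+\sum_{j:n_j\geq2}n_j$.

(ii) Given the choices made in a round, the expected number of cleared packets is the sum of $\mu_j$ over the non-vacant servers. If $V$ counts the vacancies up to $T$, this gives $\sum_i\E Q_T^i\geq\mu_{\min}\E V-N\Delta T$, which proves the first claim. For the second, a queue grows by at most one packet per round. Hence $T\bar Q_T\geq\sum_{k=0}^{T-1}(\Delta T-k)_+\geq(\Delta T)^2/2$.

(iii) For $|\theta|\leq\pi$, the characteristic function has modulus at most $e^{-s^2(1-\cos\theta)}\leq e^{-2s^2\theta^2/\pi^2}$. The bound follows by Fourier inversion.
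\end{proof}

When bounding $\liminf_T\bar Q_T$ from below, we may therefore restrict to horizons $T$ for which the vacancy bound of (ii) holds.

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}

All probabilities are conditional on $\mathcal F$. Let $\omega_i$ collect the remaining randomness of queue $i$ in the window: its variables $U_t^i$, its private random bits, and its arrivals if they are not in $\mathcal F$. The $\omega_i$ are independent, and together they determine the run.

Let $X^i$ be the sequence of choices (a server, or idling) that queue $i$ would make if it never met another queue during the window. It is a function of $\omega_i$ alone. Let $D_i$ be the event that queue $i$ is disturbed, and let $d_i=\Pb(D_i)$. Outside $D_i$, the actual choices of queue $i$ are $X^i$. By Lemma~\ref{lem:facts}(i),
\begin{equation}\label{eq:d}
\sum_id_i\leq2\E V.
\end{equation}

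\paragraph{Truncation.} Call $\omega_i$ \emph{safe} if $\Pb(D_i\mid\omega_i)\leq1/2$. Then
\begin{equation}\label{eq:unsafe}
\Pb(D_i\text{ or }\omega_i\text{ unsafe})\leq\Pb(D_i,\ \omega_i\text{ safe})+2\Pb(D_i,\ \omega_i\text{ unsafe})\leq2d_i.
\end{equation}
For a slot $s$, let $p_{is}=\Pb(\omega_i\text{ is safe and }X^i\text{ uses }s)$. By the definition of safety, $p_{is}\leq2\Pb(D_i^c,\ X^i\text{ uses }s)$. On the latter event, queue $i$ is the only sender in slot $s$. These events are thus disjoint for different $i$, and
\begin{equation}\label{eq:load}
\sum_ip_{is}\leq2.
\end{equation}

\paragraph{Resampling.} Fix $i$, and run the window again with $\omega_i$ replaced by an independent copy $\tilde\omega_i$. Define $\tilde X^i$ and $\tilde D_i$ for this second run. Suppose that neither $D_i$ nor $\tilde D_i$ occurs.

The other queues then make the same choices and observations in both runs. This follows by induction on the rounds. Their choices depend on their own randomness and past observations. Their new observations depend only on the queues present at their own servers, and queue $i$ is never among them.

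Suppose moreover that $\tilde X^i(u)\neq X^i(u)$ for some $u$, and consider the slot $(\tilde X^i(u),u)$. No other queue uses it in the second run, so none does in the first. Queue $i$ does not use it in the first run either, so it is vacant in that run. Since $\tilde\omega_i$ is independent of the first run, applying \eqref{eq:unsafe} to the second run gives
\[
\Pb(X^i\neq\tilde X^i)\leq d_i+2d_i+\sum_s\Pb(s\text{ is vacant})\,p_{is}.
\]
By \eqref{eq:d} and \eqref{eq:load}, the sum of these bounds over $i$ is at most $8\E V$.

\paragraph{Conclusion.} Let $x^i$ be a most likely value of $X^i$, so that $\Pb(X^i\neq x^i)\leq\Pb(X^i\neq\tilde X^i)$. The event $\{X^i=x^i\}\cap D_i^c$ is contained in $G_i$. If $x^i$ has idle entries, this event is empty, and we replace those entries by arbitrary servers when defining $G_i$. In all cases, $\sum_i\Pb(G_i^c)\leq8\E V+\sum_id_i\leq10\E V$. \qed

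The proof only uses that an observation depends on the queues present at the same server. It therefore covers the extensions stated in Theorem~\ref{thm:lower}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $w=\lfloor\mu_{\min}/(80\Delta)\rfloor$. If $w=0$, the claimed bound is negative, since $v\leq1/4$. Assume $w\geq1$.

For $w\leq t\leq T$, apply Lemma~\ref{lem:rigid} to the window $(t-w,t]$, without conditioning on future arrivals, and let $f_{t,i}=\Pb(G_i^c)$. A slot belongs to at most $w$ of these windows. By Lemma~\ref{lem:facts}(ii), the average of $f_{t,i}$ over $i$ and $t$ is at most
\[
\frac{10w}{N(T-w+1)}\cdot\frac{2N\Delta T}{\mu_{\min}}\leq\frac14+o(1).
\]
On $G_i$, we have
\[
Q_t^i=Q_{t-w}^i+\sum_{u=1}^wA_{t-w+u}^i-\sum_{u=1}^w\one\{U_{t-w+u}^i\leq\mu_{x^i(u)}\}.
\]
The right-hand side is defined whether or not $G_i$ occurs. Given $\mathcal F$, it is the sum of a $\mathrm{Binomial}(w,\lambda_i)$ variable and an independent integer variable. By Lemma~\ref{lem:facts}(iii), it takes each value with probability at most $\beta=\sqrt{\pi/(8wv)}$. Hence $\Pb(Q_t^i\leq y)\leq f_{t,i}+(y+1)\beta$ for all $y\geq0$.

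Averaging over $i$ and $t$, and then integrating over $y$, we obtain
\[
\liminf_T\bar Q_T\geq\int_0^\infty\Big(\frac34-(y+1)\beta\Big)_+dy\geq\frac9{32\beta}-\frac34\geq0.448\sqrt{wv}-\frac34.
\]
Finally, $\sqrt{wv}\geq\sqrt{\mu_{\min}v/(80\Delta)}-1/2$ and $0.448/\sqrt{80}>1/20$. \qed

\subsection{Proof of Proposition~\ref{prop:bench}}

(a) Under a static schedule, queue $i$ is a birth-and-death chain with some service probability $s_i$, and the differences $s_i-\lambda_i$ have average $\Delta$. If some $s_i\leq\lambda_i$, the backlog diverges. Otherwise the stationary mean of queue $i$ is $\lambda_i(1-s_i)/(s_i-\lambda_i)\geq v/(s_i-\lambda_i)-1$, and we conclude by convexity. On a pooled instance, decomposing $P$ gives $s_i=\lambda_i+\Delta$ and a backlog at most $1/\Delta$.

(b) Attach the service coins to the servers, which does not change the law of the process. Let $X_t$ be the number of arrivals minus the number of successful coins in round $t$. The total number of packets dominates $Y_t=(Y_{t-1}+X_t)_+$, with $Y_0=0$. This reflected walk has bounded i.i.d.\ steps and drift $-N\Delta$, so its second moments are bounded.

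Let $I_t=Y_t-Y_{t-1}-X_t\in[0,N]$. The time average of $\E I_t$ tends to $N\Delta$. Taking expectations and time averages in $Y_t^2+I_t^2=(Y_{t-1}+X_t)^2$ gives
\[
2N\Delta\,\liminf_T\frac1T\sum_{t\leq T}\E Y_t\geq\E X_1^2-N^2\Delta\geq Nv-N^2\Delta.
\]
Dividing by $2N^2\Delta$ proves the claim.

(c) Suppose $Q_t^i<q$ for an integer $q$. With probability at least $a^{2q}$, the next $q$ rounds all have $A^i=0$ and $U^i\leq a$. Queue $i$ is then disturbed in these rounds, since it would otherwise clear $q$ packets. By Lemma~\ref{lem:facts}(i) and (ii), the average of $\Pb(Q_t^i<q)$ over $i$ and $t$ is at most $4q\Delta a^{-2q-1}+o(1)$. This is below $1/2$ for some $q=\Omega(\log(1/\Delta))$. \qed

\subsection{Proof of Proposition~\ref{prop:regret}}

Write $\lambda=\lambda_1=\lambda_2$. A packet \emph{overtakes} if it is cleared while the other queue holds a strictly older packet. Let $K_T$ be the number of such packets up to round $T$.

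When server $1$ selects a packet, its owner would be selected by playing server $1$. If the other queue holds a strictly older packet, it would also be selected by playing server $1$. Thus $\E[R_1(T)+R_2(T)]$ is at least the expected number of overtakes at server $1$, minus the expected number of packets cleared at server $2$. This gives
\begin{equation}\label{eq:regret}
\E[R_1(T)+R_2(T)]\geq\E K_T-2\mu_2T.
\end{equation}

Cut the timestamps into blocks of length $\ell$, and call the oldest packet of a queue its \emph{head}. A round \emph{spoils} a block if, after the arrivals, one head lies in the block and the other queue either is empty or also has its head there. A round spoils at most one block.

Consider a block that is never spoiled, contains packets of both queues, and is entirely cleared by time $T$. Let $i$ be the queue that finishes it first. While the head of $i$ lies in the block, the other head lies in a different block. That block is an earlier one, since the other queue finishes later. So all packets of $i$ in the block overtake.

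The smaller of the two packet counts in a block has mean at least $\lambda\ell-\sqrt\ell$. By stability and dominated convergence, the expected number of packets remaining at time $T$ is $o(T)$. Therefore
\[
\E K_T\geq(\lambda-\ell^{-1/2})T-\ell\,\E[\text{number of spoiling rounds}]-o(T).
\]

We now count the spoiling rounds, with constants depending on $\mu_1$ and $\mu_2$. By Lemma~\ref{lem:facts}(ii), some queue is empty in $O(\Delta T)$ rounds in expectation. Split time into windows of length $w$, and apply Lemma~\ref{lem:rigid} conditionally on all arrivals. The event $G_1\cap G_2$ fails in an expected fraction $O(w\Delta)$ of the windows.

On $G_1\cap G_2$, queue $i$ clears $C_i(u)$ packets in the first $u$ rounds of the window, where $C_i(u)$ counts the successful coins $U^i$ along $x^i$. Given $\mathcal F$, the variables $C_1(u)$ and $C_2(u)$ are independent sums of independent Bernoulli variables, with variances $\Omega(u)$. Given $C_2(u)$, at most $\ell$ values of $C_1(u)$ put the two heads in the same block. By Lemma~\ref{lem:facts}(iii), this has probability $O(\ell/\sqrt u)$. Hence
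\[
\liminf_T\E K_T/T\geq\lambda-\ell^{-1/2}-O\big(\ell w\Delta+\ell^2/\sqrt w\big).
\]
Take $\ell$ large, then $w$ large, then $\Delta$ small. Since $\lambda-2\mu_2=\frac{\mu_1-3\mu_2}2-\Delta$, the first claim follows from \eqref{eq:regret}.

For the second claim, give server $1$ to the owner of the oldest packet, with ties broken as the servers break them, and give server $2$ to the other queue. Both queues play a best response in every round, so they have no regret.

To check stability, note that $\mu_2<\lambda<\mu_1$ for small $\Delta$. Almost surely, all sums of arrivals and of service coins over subintervals of $[1,t]$ are within $o(t)$ of their means. Let $s\leq t$ be the last round in which some queue, say queue $2$, has nothing to send. Let $s'\leq s$ be the last round in which queue $1$ does not use server $1$. We take these times to be $0$ if they do not exist.

Both servers are busy on $(s,t]$, and queue $1$ uses server $1$ on $(s',s]$. So $Q_t^1+Q_t^2\leq Q_s^1+o(t)\leq Q_{s'}^1+o(t)$. In round $s'$, queue $1$ is empty or its head is no older than that of queue $2$, so $Q_{s'}^1\leq Q_{s'}^2+o(t)$. Finally, $\mu_2<\lambda$ gives $Q_{s'}^2\leq Q_s^2+o(t)=o(t)$. \qed

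\section{Proofs of Section~\ref{sec:algo}}

Throughout, $\eps_0(a)$ is taken small enough for the stated inequalities to hold.

\subsection{Proof of Lemma~\ref{lem:base}}

By the Hardy--Littlewood--P\'olya theorem \cite[Chapter 2]{MO79}, $r$ is obtained from $\hat\mu$ by finitely many steps of the following form. A step replaces the current vector $p$ by a convex combination of $p$ and of $p$ with two coordinates $j,k$ exchanged. Starting from the identity assignment, exchange the servers of queues $j$ and $k$ with the corresponding probability, independently at each step. The resulting $\sigma$ has the required means.

Attach to each server $j$ an independent $\mathrm{Bernoulli}(\hat\mu_j)$ bit, and let $b_i$ be the bit currently held by queue $i$. With $z=e^\theta-1$, we claim that after each step,
\[
\E\prod_{i\in\mathcal S}(1+zb_i)\leq\prod_{i\in\mathcal S}(1+zp_i)\qquad\text{for all }\mathcal S.
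\]
Initially this is an equality. A step does not affect sets that contain neither $j$ nor $k$. If $\mathcal S$ contains exactly one of them, both sides become the same convex combination of their previous values at two sets. If it contains both, the left side is unchanged. The right side does not decrease, because $p_j+p_k$ is preserved and $p_jp_k$ does not decrease. This proves the claim.

Hoeffding's lemma gives $1+zr_i\leq e^{\theta r_i+\theta^2/8}$. Since $1+zb_i=e^{\theta b_i}$ and $\E[b_i\mid\sigma]=\hat\mu_{\sigma(i)}$, Jensen's inequality concludes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:code}}

For two independent uniform subsets of $[L]$, Hoeffding's inequality gives $\Pb(|c_{z'}\setminus c_z|<L/8)\leq e^{-L/32}$. There are at most $\eps^{-10}$ ordered pairs of messages. So some code has $|c_{z'}\setminus c_z|\geq L/8$ for all $z\neq z'$.

In each round of $c_z$, the speaker still holds a packet from before its turn, and this packet beats the listener's new one. The true codeword thus contains no success of the listener. In each other round, the listener succeeds independently with probability at least $a^2$. Some wrong codeword avoids all its successes with probability at most $\eps^{-5}e^{-a^2L/8}\leq\eps^{45}$. \qed

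\subsection{Proof of Lemma~\ref{lem:balance}}

Even after a decoding error, a queue only uses servers assigned to its own pair. Different pairs therefore never interfere. In a working round, define
\[
\xi_t^i=(A_t^i-\lambda_i)-(\hat\mu_{\sigma_t(i)}-r_t^i)-\one\{i\text{ sends}\}\big(\one\{U_t^i\leq\mu_{\pi_t(i)}\}-\mu_{\pi_t(i)}\big),
\]
and set $\xi_t^i=0$ in talking rounds. If both partners decoded correctly, they do not collide. By \eqref{eq:acc}, the increment of $Z^i$ in a working round is then
\begin{equation}\label{eq:inc}
\xi_t^i-(\hat\mu_{\pi_t(i)}-\hat\mu_{\sigma_t(i)})+\gamma_t^i,\qquad\text{with }|\gamma_t^i|\leq\eps/10.
\end{equation}
The middle terms of two partners cancel.

Reveal $\sigma_t$, then the arrivals, then the $U_t^i$. Lemma~\ref{lem:base} and Hoeffding's lemma give, for every set $\mathcal S$,
\begin{equation}\label{eq:mgf}
\E\Big[\exp\Big(\theta\sum_{i\in\mathcal S}\xi_t^i\Big)\,\Big|\,\text{past}\Big]\leq e^{3\theta^2|\mathcal S|/8}.
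\end{equation}

Let the group have size $2^d\leq1/\eps$. Consider the following three events.
\begin{itemize}
\item For every subcube $\mathcal S$ and every initial segment $J$ of the working rounds of an epoch, $|\sum_{t\in J}\sum_{i\in\mathcal S}\xi_t^i|\leq\rho\sqrt{|\mathcal S|}$. By \eqref{eq:mgf}, each inequality fails with probability at most $2\eps^{24}$. There are at most $3^dH\leq\eps^{-6}$ of them.
\item In every epoch and for every ordered pair of partners $(i,j)$, the sum of $(\hat\mu_{\sigma_t(j)}-\hat\mu_{\sigma_t(i)})_+$ over the $aw$ free rounds is at least $a^2w/8$. These terms are independent, with mean at least $(a-\eps/10)/2\geq a/4$. By Chernoff's bound, each inequality fails with probability at most $e^{-a^2w/32}$.
\item All messages are decoded correctly. A queue that receives at least $L$ packets in the working rounds of an epoch ends them with at least $L$ packets, and listening does not reduce its length. So each message fails with probability at most $e^{-aw/8}+\eps^{45}$.
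\end{itemize}
The last two events each involve at most $2\eps^{-3}$ conditions. All three thus hold with probability at least $1-\eps^{10}$. Assume that they do, and that $d\geq1$, the case $d=0$ being trivial.

Let $Z(k)$ be the vector of scores after epoch $k$, and let $\Xi(k)$ be the sum of the $\xi_t$ over that epoch. Let $W_k$ be the matrix that averages each queue with its partner of epoch $k$, and let $\Pi$ average over the whole group. We show by induction that the gains reach their target $h$ in every epoch and that $\|Z(k)-\Pi Z(k)\|_\infty\leq8\rho$.

This holds for $Z(0)=0$. Suppose it holds up to epoch $k-1$. By \eqref{eq:w}, the targets of epoch $k$ satisfy $h\leq8\rho+\frac12\leq9\rho\leq a^2w/8$. They are therefore reached, with an overshoot of at most $1$. By \eqref{eq:inc},
\[
Z(k)=W_kZ(k-1)+\Xi(k)+e(k),\qquad\|e(k)\|_\infty\leq\eps w/10+2.
\]
A product of $\ell\leq d$ consecutive matrices $W$ averages over subcubes of size $2^\ell$. A product of $d$ or more equals $\Pi$. Hence
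\[
Z(k)-\Pi Z(k)=\sum_{\ell=0}^{\min(d,k)-1}(W_k\cdots W_{k-\ell+1}-\Pi)\big(\Xi(k-\ell)+e(k-\ell)\big).
\]
By the first event, the sup norm of this vector is at most
\[
2\rho\sum_{\ell\geq0}2^{-\ell/2}+2d(\eps w/10+2)\leq7\rho+\rho.
\]
The last step uses $d\leq1.5\Lambda$, $w\geq4\Lambda$ and $\eps\sqrt{w\Lambda}\leq10$. This completes the induction.

Within an epoch, the deviation of a score from the mean moves by at most $2\rho+\eps w/5+h+1\leq13\rho$. It therefore never exceeds $25\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{A common plan.} Fix a queue $i$ in a group of size $n$, and let $\bar\xi_t$ be the mean of the $\xi_t^j$ over this group. Put $I_t=A_t^i-S_t^i$ in working rounds and $I_t=A_t^i$ otherwise. After the last time at which its length was at most $L$, queue $i$ sends in every working round. Hence
\begin{equation}\label{eq:lindley}
Q_t^i\leq L+\max_{0\leq s\leq t}\sum_{s<u\leq t}I_u.
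\end{equation}

Call a phase \emph{good} if the conclusion of Lemma~\ref{lem:balance} holds for this group, and \emph{bad} otherwise. Let $J$ be an interval inside a good phase, with $J_w$ working rounds and $J_c$ talking rounds. In a working round, $I_t$ is the increment of $Z^i$ plus $\hat\lambda_i-r_t^i$. We bound the three contributions to $\sum_{t\in J}I_t$.
\begin{itemize}
\item By \eqref{eq:inc} and Lemma~\ref{lem:balance}, $Z^i$ increases over $J$ by at most $\sum_{t\in J}\bar\xi_t+\eps|J|/10+50\rho$.
\item The terms $\hat\lambda_i-r_t^i$ add up to at most $-\eps J_w+2m$.
\item The talking rounds contribute at most $J_c$, and $J_c\leq\eps|J|/10+2L$ by \eqref{eq:w}.
\end{itemize}
With $B=50\rho+4L+2m=O(\rho)$, this gives
\begin{equation}\label{eq:good}
\sum_{t\in J}I_t\leq\sum_{t\in J}(\bar\xi_t-0.7\eps)+B.
\end{equation}
In a bad phase, \eqref{eq:good} holds with $5H$ in place of $B$, because $I_t\leq1$ and $|\bar\xi_t|\leq3$.

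An interval $(s,t]$ meets at most $(t-s)/H+2$ phases, and $B\leq\eps H/10$. So \eqref{eq:lindley} yields
\begin{equation}\label{eq:split}
Q_t^i\leq L+2B+Y_t+Y_t',
\end{equation}
where
\[
Y_t=\max_{s\leq t}\sum_{s<u\leq t}\Big(\bar\xi_u-\frac\eps5\Big),\qquad
Y_t'=\max_{s\leq t}\Big(5H\cdot\#\{\text{bad phases meeting }(s,t]\}-\frac\eps5(t-s)\Big).
\]
This leaves a drift of $\eps/5$ per round unused, which we keep for the learning version.

We have $Y_t=(Y_{t-1}+\bar\xi_t-\eps/5)_+$. By \eqref{eq:mgf}, $\bar\xi_t$ has conditional mean zero and conditional variance at most $3/(4n)$. Since $\eps^2\leq1/n$,
\[
\E Y_t^2\leq\E Y_{t-1}^2-\frac{2\eps}5\E Y_{t-1}+\frac{4}{5n}.
\]
Summing over $t$ shows that the long-run average of $\E Y_t$ is at most $2/(n\eps)$.

Next, let $M_j$ be the number of bad phases among the last $j$ phases, including the one containing $t$. Lemma~\ref{lem:balance} gives $\E e^{5M_j}\leq e^{150\eps^{10}j}$. An interval that meets $j$ phases has length at least $(j-2)H$. For integers $M\geq0$ and reals $y\geq0$, we have $(5M-y)_+\leq(e^{5M}-1)e^{-y}$. Therefore
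\[
\E Y_t'\leq H\sum_{j\geq1}\big(e^{150\eps^{10}j}-1\big)e^{-\eps(j-2)_+/5}=O(H\eps^8)=O(1).
\]

Now average \eqref{eq:split} over time and over queues. The terms $2/(n\eps)$ of one group add up to $2/\eps$, and there are at most $2N\eps+\log_2(1/\eps)$ groups. Thus
\begin{equation}\label{eq:final}
\limsup_T\bar Q_T=O\Big(\sqrt{w\Lambda}+\frac\Lambda{N\eps}\Big).
\end{equation}
We have $w=O(\Lambda/\eps)$ in the decentralized version and $w=O(\Lambda)$ in the centralized one. Taking $\eps=\min(\Delta,\eps_0)$ proves both bounds for known rates.

\paragraph{Unknown rates.} For almost every $\zeta$, no true rate lies on any of the countably many grids. Fix such a $\zeta$, and apply the selection rule of Section~\ref{sec:learn} to the true rates, without the restriction $k\leq t$. Their rounding always satisfies \eqref{eq:acc}. It satisfies \eqref{eq:feas}, with $\hat P=P$, as soon as $1.1\eps\leq\Delta$. The rule thus returns a plan with $\eps\geq\min(\Delta,\eps_0)/3$, which we call the \emph{limit plan}.

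Only finitely many grids are inspected, so all estimates close enough to the true rates lead to the limit plan. Each test has been run $\Omega(\sqrt t)$ times by round $t$. By Hoeffding's inequality, some queue fails to hold the limit plan at time $t$ with probability at most $Ce^{-c\sqrt t}$. Here $C,c>0$ may depend on the instance and on $\zeta$. The last such time $\tau$ therefore has finite mean.

Call a phase of the limit plan \emph{irregular} if it contains a perfect square, or if some queue does not hold the limit plan at its start. This is determined when the phase starts. Plans change only at perfect squares, so the analysis above applies to all other phases.

In irregular phases, set $\bar\xi_t=0$ and $I_t=A_t^i$, and do not count the phase as bad. Then \eqref{eq:lindley} still holds, and \eqref{eq:good} holds in these phases with $2|J|$ in place of $B$. Using the remaining drift, \eqref{eq:split} holds with the additional term
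\[
Y_t''=\max_{s\leq t}\Big(2\cdot\#\{\text{rounds of irregular phases in }(s,t]\}-\frac\eps5(t-s)\Big).
\]

Split the drift in $Y_t''$ equally between the rounds up to $\tau+H$ and the phases that contain a square. The first part is at most $(3(\tau+H)-\eps t/10)_+$, whose mean tends to $0$. The second part is deterministic. Since the gaps between squares tend to infinity, it is bounded and vanishes outside a set of times of density zero. The long-run average of $\E Y_t''$ is thus $0$, and \eqref{eq:final} holds for the limit plan. As $\eps=\Omega(\Delta)$, the theorem follows. \qed

\end{document}
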